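# Label Permutation in Generalized Linear Models: An $n/\sqrt p$ Computational Threshold for Bounded Small-Ball Designs under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

How many permuted labels can be corrected in a generalized linear model with $n$ records, $p$ covariates, $m$ responses and unknown coefficients? We study this question under the conditions of Fang and Li (2022). The design has bounded entries and a small-ball property, and the natural parameters are bounded and separate the records. We take $p\le n^a$ with $a<1/2$, and $C\log n\le m\le n$. Their guarantee for the two-step estimator covers order $n/(p\log n)$ labels. We construct a Gaussian example in which that estimator fails at order $n/p$, and we give a polynomial-time estimator that corrects $cn/\sqrt p$ labels. Our main result shows that the exponent $1/2$ is optimal in the worst case. Under the randomized exponential time hypothesis, and for explicit constants in the conditions, no polynomial-time algorithm corrects $n\exp\{(\log p)^{3/4}\}/\sqrt p$ labels. This holds for Gaussian, logistic and Poisson responses, among others. The barrier is computational, since exhaustive search corrects $cn$ labels. The polynomial-time threshold is unchanged when responses are observed at rate $q$, provided $mq\ge C\log n$ and $nq\ge Cp^2\log n$.

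## 1 Introduction

A regression data set is often assembled from two files, one holding the covariates and the other the responses. If the files lack a reliable common identifier, some responses get attached to the wrong records. The statistical study of this situation goes back at least to DeGroot et al. (1971). It arises today in record linkage, in de-anonymization, and in sensor networks that do not transmit the identity of the sender.

In record linkage most links are usually correct, and the responses may be binary or counts. This leads to the model
$$Y=\Pi^\sharp Y^\sharp ,$$
where the $n\times m$ matrix $Y^\sharp$ follows a generalized linear model (GLM) with natural parameters $XB^\sharp$. The design $X\in\mathbb R^{n\times p}$ is known, the coefficients $B^\sharp$ are unknown, and the permutation $\Pi^\sharp$ moves at most $h$ rows.

Fang and Li (2022) analyze this model for deterministic designs with bounded entries and a small-ball property. Their two-step estimator fits the GLM as if all labels were correct and then solves an assignment problem. Its guarantee requires $h\lesssim n/(p\log n)$. They attribute the factor $p$ to the lack of a closed form for the GLM fit, which suggests that a better analysis or algorithm could remove it. We determine how much of it can be removed.

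**Related work.** For linear models with Gaussian design, efficient methods tolerate a small linear fraction of mismatches under suitable signal conditions (Slawski et al., 2020; Zhang and Li, 2020). Wang et al. (2020) estimate GLM coefficients consistently with $o(n/\log n)$ mismatches when the design is sub-Gaussian and well conditioned. Lufkin et al. (2024) obtain sharp information-theoretic thresholds for one response and Gaussian design. For the deterministic class of Fang and Li, we know of no earlier guarantee beyond theirs.

Least squares over all permutations is NP-hard (Pananjady et al., 2018; Hsu et al., 2017). Those results do not promise a small-ball design, separated records, or noise drawn from the model. Li (2025) gives low-degree evidence of hardness for detection with a uniformly random permutation.

The closest lower bound in spirit is that of Hardt and Moitra (2013), who relate the efficient breakdown point of robust subspace recovery to small-set expansion. Their hard instances are not required to have a small-ball property. Diakonikolas et al. (2026) and Adil et al. (2026) prove statistical-query or low-degree barriers for robust regression with random designs.

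Our reduction is also related to the hardness of finding sparse vectors in real subspaces (Bhattiprolu et al., 2025). Recent work in that area treats subspace distortion (Bhattiprolu, 2026), unique shortest vectors and bounded distance decoding (Kudria and Luo, 2026), and shortest vector and minimum distance problems (arXiv:2612.12869). We claim no new approximation factor for these problems. A gap in sparsity alone would not suffice here, because the exponent of $p$ also depends on the sizes of the nonzero coordinates.

| Estimator | Number of permuted labels | Outcome | Source |
|---|---|---|---|
| Two-step | $cn/(p\log n)$ | succeeds | Fang and Li (2022) |
| Two-step | $64n/p$ | can fail | Theorem 4.1 |
| Algorithm 1 (polynomial time) | $cn/\sqrt p$ | succeeds | Theorem 4.2 |
| Any polynomial-time algorithm | $n/p^{1/2-o(1)}$ | can fail, under randomized ETH | Theorem 4.3 |
| Exhaustive search | $cn$ | succeeds | Theorem 3.1 |

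*Table 1: Exact recovery on the class defined in Section 2.2.*

**Contributions.** The main contribution is Theorem 4.3, a lower bound against all polynomial-time algorithms that matches Theorem 4.2 up to a factor $p^{o(1)}$. It rests on a standard worst-case hypothesis. The hard instances satisfy the design and separation conditions with absolute constants, and their responses follow the GLM exactly. On these instances it is hard even to list $n/24$ records that include all the mismatched ones.

The other results complete Table 1. The factor $p$ is necessary for the two-step estimator even when the fit has a closed form. With unrestricted running time, no factor of $p$ is needed. Our negative results concern worst-case designs and make no claim about Gaussian designs.

**Outline.** Section 2 describes the model. Section 3 treats unrestricted computation, Section 4 polynomial time, and Section 5 missing responses. Section 6 concludes. All proofs are in the appendices.

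## 2 Permutation Problem

### 2.1 Toy example

Take two records with covariates $\mathbf t+\mathbf w$ and $\mathbf t-\mathbf w$, and a coefficient vector $\mathbf b$ orthogonal to $\mathbf t$. Table 2 shows two situations that produce the same distribution of responses.

| | $\mathbf w^T\mathbf b$ | True natural parameters | Labels | Parameters in the linked file |
|---|---|---|---|---|
| Case 1 | $+1$ | $(+1,-1)$ | correct | $(+1,-1)$ |
| Case 2 | $-1$ | $(-1,+1)$ | exchanged | $(+1,-1)$ |

*Table 2: An exchange of labels hides a sign.*

With many such pairs, locating the mismatches amounts to finding a vector $\mathbf b$ for which every $\mathbf w_i^T\mathbf b$ is $\pm1$ and few are $-1$. Both of our constructions use this device. The vectors $\mathbf t_i$ act as tags that keep different pairs apart.

### 2.2 Model

The entries of $Y^\sharp$ are independent. Entry $(i,l)$ has density $\exp\{y\lambda_{il}-\psi(\lambda_{il})\}$ with respect to a fixed measure, where $\lambda_{il}=\mathbf x_i^T\mathbf b_l^\sharp$. The function $\psi$ is known, finite and smooth on $\mathbb R$, with $\psi''>0$. Write $\boldsymbol\lambda_i=(\lambda_{i1},\dots,\lambda_{im})$. Row $i$ of $Y$ has parameter $\boldsymbol\lambda_{\Pi^\sharp(i)}$, and the log-likelihood is
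$$\mathcal L(\Pi,B)=\sum_{i,l}\big\{Y[i,l]\,\mathbf x_{\Pi(i)}^T\mathbf b_l-\psi(\mathbf x_{\Pi(i)}^T\mathbf b_l)\big\}.$$

We fix known positive constants $C_0,c_1,\gamma,L,\kappa$ and impose three assumptions.

- *A1.* Every entry of $X$ has absolute value at most $C_0$.
- *A2.* For every unit vector $\mathbf b$, at least $n/\gamma$ rows satisfy $\mathbf x_i^T\mathbf b\ge c_1$, and at least $n/\gamma$ rows satisfy $\mathbf x_i^T\mathbf b\le-c_1$.
- *A3.* All $|\lambda_{il}|\le L$, and $\|\boldsymbol\lambda_i-\boldsymbol\lambda_j\|^2\ge\kappa m$ whenever $i\ne j$.

A1 and A2 are the design assumptions of Fang and Li, with their $\gamma_{1p}$ held constant. A3 is the bounded and separated regime that they discuss after their Theorem 4.1.

Let $\mathcal M(n,m,p,h)$ be the set of triples $(X,B^\sharp,\Pi^\sharp)$ that satisfy A1–A3 and $d(\mathbf I,\Pi^\sharp)\le h$, where $d$ is Hamming distance. The negative results use the *reference constants*
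$$(C_0,c_1,\gamma,L,\kappa)=(3,\ 1/3,\ 24,\ 2,\ 1/24),$$
and so they also hold for all weaker constants. Given a fixed $a\in(0,1/2)$, call $(n,p)$ *admissible* if $p$ is a power of four and $n$ is the least power of two with $n\ge p^{1/a}$.

**Computation.** Designs are given as rational matrices, and continuous responses are read to polynomially many bits. In statements about running time we assume that two tasks take polynomial time on bounded parameter intervals:

- evaluating $\psi,\psi',\psi''$ to $k$ bits;
- simulating a rounded response within total variation distance $2^{-k}$.

The Gaussian, Bernoulli and Poisson families have these properties.

The *randomized exponential time hypothesis* (randomized ETH) states that, for some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon N})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

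**Notation.** The Euclidean norm is $\|\cdot\|$. The restriction of a vector $u$ to a set $A$ is $u_A$, and $\delta_z$ is the unit mass at $z$. The constants $c,C>0$ may change from line to line and depend only on $\psi,C_0,c_1,\gamma,L,\kappa$.

## 3 Recovery Analysis when Running Time is Unrestricted

We first show that the data identify a linear number of mismatches.

**Theorem 3.1.** *There are $c,C>0$ such that the following holds. If*
$$h\le \frac n{2\gamma},\qquad p^2\log n\le cn,\qquad C\log n\le m\le n,$$
*then some estimator satisfies $P(\hat\Pi\ne\Pi^\sharp)\le C/n$ for every triple in $\mathcal M(n,m,p,h)$.*

The estimator maximizes the likelihood over permutations near the identity and over a fine net of coefficient matrices satisfying A3. It then matches each response row to its best fitted row.

## 4 Recovery Analysis when Running Time is Polynomial

### 4.1 On the two-step estimator

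The two-step estimator is given by $\hat B=\arg\max_B\mathcal L(\mathbf I,B)$ and $\hat\Pi=\arg\max_\Pi\mathcal L(\Pi,\hat B)$. Its known guarantee can be improved by at most a logarithmic factor.

**Theorem 4.1.** *Let $\psi(\lambda)=\lambda^2/2$ and use the reference constants. For all large admissible $(n,p)$ and $50\log n\le m\le n$, there is a triple in $\mathcal M(n,m,p,64n/p)$ on which the two-step estimator satisfies $P(\hat\Pi=\Pi^\sharp)=o(1)$.*

### 4.2 Scenario 1: $h$ is below $n/\sqrt p$

Algorithm 1 corrects each fitted natural parameter by a weighted sum of residuals. A linear program chooses the weights so that no single record has much influence. This combines the idea of bounded-influence regression (Krasker and Welsch, 1982) with debiasing by optimized weights (Javanmard and Montanari, 2014).

> **Algorithm 1: Matching after a bounded-influence correction.**
>
> 1. Let $\mathcal B=\{\mathbf b:\|X\mathbf b\|_\infty\le L\}$. For each $l$, compute
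> $$\tilde{\mathbf b}_l=\arg\max_{\mathbf b\in\mathcal B}\sum_i\{Y[i,l]\,\mathbf x_i^T\mathbf b-\psi(\mathbf x_i^T\mathbf b)\},\qquad \tilde\lambda_{il}=\mathbf x_i^T\tilde{\mathbf b}_l .$$
> 2. For each $j$, choose $\mathbf a_j\in\mathbb R^n$ to minimize $\|\mathbf a\|_\infty$ subject to $X^T\mathbf a=\mathbf x_j$.
> 3. Let $\hat\lambda_{jl}$ be the point of $[-L,L]$ nearest to
> $$\tilde\lambda_{jl}+\sum_i\mathbf a_j[i]\,\frac{Y[i,l]-\psi'(\tilde\lambda_{il})}{\psi''(\tilde\lambda_{il})}.$$
> 4. Return $\hat\Pi(i)=\arg\max_j\sum_l\{Y[i,l]\hat\lambda_{jl}-\psi(\hat\lambda_{jl})\}$ for each $i$.

**Theorem 4.2.** *There are $c,C>0$ such that the following holds. If*
$$h\le \frac{cn}{\sqrt p},\qquad p^2\log n\le cn,\qquad C\log n\le m\le n,$$
*then Algorithm 1 satisfies $P(\hat\Pi\ne\Pi^\sharp)\le C/n$ for every triple in $\mathcal M(n,m,p,h)$. It can be implemented in polynomial time.*

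### 4.3 Scenario 2: $h$ is above $n/\sqrt p$

Say that an algorithm *screens* an instance if, with probability at least $1/2$, it outputs a set of at most $n/24$ rows that contains every row moved by $\Pi^\sharp$. When $h\le n/24$, recovering $\Pi^\sharp$ implies screening.

**Theorem 4.3.** *Assume randomized ETH and use the reference constants. Fix $a\in(0,1/2)$, a response family as in Section 2.2, and a polynomial-time computable function $m=m(n)$ with $50\log n\le m\le n$. Put*
$$h=\frac n{\sqrt p}\,\exp\{(\log p)^{3/4}\}.$$
*No randomized polynomial-time algorithm screens every instance of $\mathcal M(n,m,p,h)$ with rational design for all large admissible $(n,p)$. In particular, none recovers $\Pi^\sharp$ with probability at least $1/2$ on all these instances.*

Theorems 3.1, 4.2 and 4.3 together give the following.

**Corollary 4.4.** *Use the reference constants, admissible $(n,p)$, and $m=\lceil C\log n\rceil$ with $C$ large. Let $h=n/p^\theta$ for a fixed $\theta>0$. Exact recovery with probability tending to one, uniformly over $\mathcal M(n,m,p,h)$, is possible for every such $\theta$. It is possible in polynomial time if $\theta>1/2$. Under randomized ETH it is impossible in polynomial time if $\theta<1/2$.*

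### 4.4 Remarks

The exponent $1/2$ in the lower bound arises as follows. From a uniquely satisfiable formula we build a subspace $V\subset\mathbb R^M$ that contains a zero-one vector $e$ of weight $M^{o(1)}$. This vector encodes the satisfying assignment. On a hyperplane of $V$ complementary to $e$, every vector is nearly flat: it has $M^{1-o(1)}$ coordinates that each carry at least a fraction $M^{-1-o(1)}$ of its $\ell_1$ norm.

The sparsity of $e$ gives a mismatch fraction $M^{-1+o(1)}$. Flatness gives A2 once the rows are magnified by $M^{1+o(1)}$. A row of that length can be spread over $p=M^{2+o(1)}$ bounded covariates, which gives A1. Hence $h/n=p^{-1/2+o(1)}$.

To obtain $V$, we record local assignments in tables with consistent marginals, in the tradition of Arora et al. (1997). Each cell also carries a hash of all the variables outside its table. This hash is a sum of hashes of blocks, as in incremental hashing (Bellare and Micciancio, 1997). The block hashes come from the lossless expanders of Kalev and Ta-Shma (2022). The passage from expansion to an $\ell_1$ inequality follows an idea of Berinde et al. (2008).

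## 5 Extension to Missing Observation Case

Let $E$ have independent Bernoulli($q$) entries, independent of $Y$, with $q$ known. We observe $X$, $E$, and the entries $Y[i,l]$ for which $E[i,l]=1$. Modify Algorithm 1 by multiplying each summand in steps 1, 3 and 4 by $E[i,l]/q$.

**Theorem 5.1.** *(a) There are $c,C>0$ such that, if*
$$h\le\frac{cn}{\sqrt p},\qquad p^2\log n\le cnq,\qquad \frac{C\log n}q\le m\le n,$$
*then the modified algorithm satisfies $P(\hat\Pi\ne\Pi^\sharp)\le C/n$ for every triple in $\mathcal M(n,m,p,h)$.*

*(b) Theorem 4.3 remains true for every polynomial-time computable rational $q=q(n)\in(0,1]$.*

The corresponding guarantee of Fang and Li requires $h\lesssim nq/(p\log n)$. In the range covered by part (a), the number of correctable labels does not decrease with $q$.

## 6 Conclusion

Under A1–A3 and the stated conditions on the dimensions, the factor $p\log n$ in the guarantee of Fang and Li can be reduced to $\sqrt p$ in polynomial time. Under randomized ETH it cannot be reduced to any smaller power of $p$ in the worst case, although the data identify a constant fraction of mismatches. We leave open whether the factor $\exp\{(\log p)^{3/4}\}$ can be removed, and whether NP $\not\subseteq$ BPP suffices for the lower bound.

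## A Proof of Recovery Results: Theorems 3.1, 4.2 and 5.1(a)

Since $\psi$ is finite on $[-L-1,L+1]$, we have $\mathbb E|Y[i,l]|^k\le k!\,C^k$ for all $k\ge1$. Put $\psi''_{\min}=\min_{[-L,L]}\psi''>0$. A1 and A2 give
$$\|\mathbf x_i\|\le C_0\sqrt p,\qquad \|X\mathbf b\|_1\ge \frac{2c_1n}\gamma\|\mathbf b\|,\qquad \sup_{\mathbf b\in\mathcal B}\|\mathbf b\|\le \frac L{c_1}.\tag{1}$$

### A.1 The matching step

**Lemma A.1.** *There are $\delta,C>0$ such that the following holds with probability at least $1-1/n$ when $qm\ge C\log n$. Step 4 returns $\Pi^\sharp$ for every array $(\hat\lambda_{jl})$ with entries in $[-L,L]$ that satisfies either of these conditions:*

- *$\max_{j,l}|\hat\lambda_{jl}-\lambda_{jl}|\le\delta$;*
- *$q=1$ and $\max_j\|\hat{\boldsymbol\lambda}_j-\boldsymbol\lambda_j\|\le\delta\sqrt m$.*

*Proof.* Let $S_i(\boldsymbol\lambda)=\sum_lE[i,l]\{Y[i,l]\boldsymbol\lambda[l]-\psi(\boldsymbol\lambda[l])\}$ and $c_2=\kappa\psi''_{\min}/4$. For $j\ne\Pi^\sharp(i)$, A3 and convexity show that $S_i(\boldsymbol\lambda_{\Pi^\sharp(i)})-S_i(\boldsymbol\lambda_j)$ has mean at least $2c_2qm$. Choose a constant $T$ such that every response satisfies $\mathbb E|Y|\mathbf 1\{|Y|>T\}\le c_2/(32L)$.

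By Bernstein's inequality, outside an event of probability $Cn^2e^{-cqm}$, we have for all $i$ and all $j\ne\Pi^\sharp(i)$
$$S_i(\boldsymbol\lambda_{\Pi^\sharp(i)})-S_i(\boldsymbol\lambda_j)\ge c_2qm,\qquad \sum_lE[i,l]\le2qm,$$
$$\sum_lE[i,l]\,|Y[i,l]|\,\mathbf 1\{|Y[i,l]|>T\}\le\frac{c_2qm}{16L}.$$
Under either condition of the lemma, $\sum_lE[i,l]|\hat\lambda_{jl}-\lambda_{jl}|\le2\delta qm$ for all $i,j$. Hence
$$|S_i(\hat{\boldsymbol\lambda}_j)-S_i(\boldsymbol\lambda_j)|\le 2\delta qm\Big(T+\max_{[-L,L]}|\psi'|\Big)+\frac{c_2qm}8\le\frac{c_2qm}4$$
when $\delta$ is small. The maximizer in step 4 is therefore $\Pi^\sharp(i)$. ∎

### A.2 Proof of Theorems 4.2 and 5.1(a)

It suffices to treat general $q$. Put $\rho=\sqrt{np\log n/q}$.

**Uniform deviations.** Let $F(y,\lambda)$ be one of
$$F_1=y\lambda-\psi(\lambda),\qquad F_2=\frac{y-\psi'(\lambda)}{\psi''(\lambda)}.$$
For a fixed $l$ and a fixed $\mathbf v\in[-1,1]^n$, define
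$$Z(\mathbf b)=\sum_i\mathbf v[i]\,\frac{E[i,l]}q\,F(Y[i,l],\mathbf x_i^T\mathbf b),\qquad \mathbf b\in\mathcal B .$$
The $k$th absolute moment of each summand is at most $k!\,C^kq^{1-k}$. Bernstein's inequality therefore bounds $|Z(\mathbf b)-\mathbb EZ(\mathbf b)|$ by $C(\sqrt{nx/q}+x/q)$ with probability at least $1-2e^{-x}$.

By (1), $\mathcal B$ has an $n^{-8}$-net of size $e^{Cp\log n}$. We take $x$ to be a large multiple of $p\log n$ and use $p\log n\le nq$. The Lipschitz constant of $Z-\mathbb EZ$ has mean at most $Cn\sqrt p$, so it is at most $Cn^7$ with probability at least $1-n^{-5}$. Thus, with probability at least $1-Cn^{-5}$,
$$\sup_{\mathbf b\in\mathcal B}|Z(\mathbf b)-\mathbb EZ(\mathbf b)|\le C\rho.\tag{2}$$

We apply (2) for all $l$ with $(F,\mathbf v)=(F_1,\mathbf 1)$. We also apply it for all $l$ and $j$ with $(F,\mathbf v)=(F_2,\mathbf a_j/\|\mathbf a_j\|_\infty)$, omitting any $\mathbf a_j=0$. The vectors $\mathbf a_j$ depend only on $X$, and there are at most $2n^2$ applications.

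**The initial fit.** Take $(F,\mathbf v)=(F_1,\mathbf 1)$. For every $\mathbf b\in\mathcal B$,
$$\begin{aligned}\mathbb EZ(\mathbf b_l^\sharp)-\mathbb EZ(\mathbf b)&=\sum_i\big\{\psi(\mathbf x_i^T\mathbf b)-\psi(\lambda_{il})-\psi'(\lambda_{\Pi^\sharp(i)l})(\mathbf x_i^T\mathbf b-\lambda_{il})\big\}\\&\ge \tfrac12\psi''_{\min}\|X(\mathbf b-\mathbf b_l^\sharp)\|^2-Ch .\end{aligned}$$
Since $\mathbf b_l^\sharp\in\mathcal B$, the optimality of $\tilde{\mathbf b}_l$ and (2) give
$$\|X(\tilde{\mathbf b}_l-\mathbf b_l^\sharp)\|^2\le C(h+\rho).\tag{3}$$

**The correction.** By linear programming duality and (1),
$$\|\mathbf a_j\|_\infty=\max\{\mathbf x_j^T\mathbf b:\|X\mathbf b\|_1\le1\}\le C\sqrt p/n .$$
For every fixed $\mathbf b\in\mathcal B$, Taylor's formula gives
$$\mathbb EF_2(Y[i,l],\mathbf x_i^T\mathbf b)=\mathbf x_i^T(\mathbf b_l^\sharp-\mathbf b)+r_i(\mathbf b),$$
where $|r_i(\mathbf b)|\le C|\mathbf x_i^T(\mathbf b-\mathbf b_l^\sharp)|^2+C\,\mathbf 1\{\Pi^\sharp(i)\ne i\}$.

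Because $X^T\mathbf a_j=\mathbf x_j$, the linear terms weighted by $\mathbf a_j$ sum to $\mathbf x_j^T(\mathbf b_l^\sharp-\mathbf b)$. At $\mathbf b=\tilde{\mathbf b}_l$ this cancels the error of $\tilde\lambda_{jl}$. Projection onto $[-L,L]$ cannot increase the error. Combining (2) and (3),
$$|\hat\lambda_{jl}-\lambda_{jl}|\le\frac{C\sqrt p}n(h+\rho)=C\left(\frac{h\sqrt p}n+\sqrt{\frac{p^2\log n}{nq}}\right).$$
This is at most $\delta$ when the constant $c$ in the theorem is small, and Lemma A.1 applies.

Finally, step 1 is a concave program over a bounded polytope. An additive error of one in its objective leaves (3) valid. Step 2 is a linear program, and the other steps need only inverse polynomial precision. The running time is therefore polynomial. ∎

### A.3 Proof of Theorem 3.1

Among the matrices $B$ that satisfy A3 for the given $X$, choose a maximal set $\mathcal N$ that is $n^{-3}$-separated in Frobenius norm. By (1), $\log|\mathcal N|\le Cmp\log n$. Let $(\tilde\Pi,\tilde B)$ maximize $\mathcal L$ over $B\in\mathcal N$ and $d(\mathbf I,\Pi)\le n/(2\gamma)$. The estimator is step 4 applied to $X\tilde B$.

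Write $\mathcal L^\sharp=\mathcal L(\Pi^\sharp,B^\sharp)$. The net point $B_0$ nearest to $B^\sharp$ satisfies $\mathbb E|\mathcal L(\Pi^\sharp,B_0)-\mathcal L^\sharp|\le C/n$. So $\mathcal L(\tilde\Pi,\tilde B)\ge\mathcal L^\sharp-1$ with probability at least $1-C/n$.

Put $\mathcal R(\Pi,B)=\|\Pi XB-\Pi^\sharp XB^\sharp\|_F^2$ and $c_3=\psi''_{\min}/16$. The moment generating function of the family and the strong convexity of $\psi$ on $[-L,L]$ give
$$\mathbb E\exp\{(\mathcal L(\Pi,B)-\mathcal L^\sharp)/2\}\le e^{-2c_3\mathcal R(\Pi,B)}.$$
Fix $B\in\mathcal N$. By A3, at most one row of $XB$ lies at distance less than $\sqrt{\kappa m}/2$ from any given vector. Therefore
$$\sum_\Pi e^{-c_3\mathcal R(\Pi,B)}\le\prod_i\sum_je^{-c_3\|B^T\mathbf x_j-\boldsymbol\lambda_{\Pi^\sharp(i)}\|^2}\le(1+ne^{-c_3\kappa m/4})^n\le e .$$
By Markov's inequality, the probability that some candidate has both $\mathcal R\ge x$ and $\mathcal L\ge\mathcal L^\sharp-1$ is at most $e^{3/2}|\mathcal N|e^{-c_3x}$. Hence $\mathcal R(\tilde\Pi,\tilde B)\le Cmp\log n$ with probability at least $1-C/n$.

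All but $n/\gamma$ rows are fixed by both $\tilde\Pi$ and $\Pi^\sharp$. By A2, for every $\mathbf b$, at least $n/\gamma$ of these fixed rows have $|\mathbf x_i^T\mathbf b|\ge c_1\|\mathbf b\|$. Applying this to each column of $\tilde B-B^\sharp$ gives $\|\tilde B-B^\sharp\|_F^2\le Cmp\log n/n$. Thus
$$\max_j\|(\tilde B-B^\sharp)^T\mathbf x_j\|^2\le Cmp^2\log n/n\le\delta^2m,$$
and Lemma A.1 completes the proof. ∎

## B Construction of Designs and Proof of Theorem 4.1

We use the Vapnik–Chervonenkis inequality for half-spaces (Vershynin, 2018, Section 8.3). If $\zeta_1,\dots,\zeta_k$ are i.i.d. in $\mathbb R^d$, then for an absolute constant $C$,
$$\mathbb E\sup_{v\in\mathbb R^d,\ x>0}\Big|\frac{\#\{i:|\zeta_i^Tv|\ge x\}}k-P(|\zeta_1^Tv|\ge x)\Big|\le C\sqrt{d/k}.\tag{4}$$

### B.1 Adding tags

Let $(n,p)$ be admissible and let $50\log n\le m\le n$. Let $\mathcal V\subset\mathbb R^p$ be a subspace with orthogonal projector $P_{\mathcal V}$. Suppose that $\mathbf w_1,\dots,\mathbf w_{n/4}$ and $\mathbf b^*$ lie in $\mathcal V$ and satisfy the following.

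- *W1.* The diagonal entries of $P_{\mathcal V}$ are at most $p^{-1/4}$, and $\|\mathbf w_i\|_\infty\le1$ for all $i$.
- *W2.* For every $\mathbf b\in\mathcal V$, at least a sixth of the indices $i$ have $|\mathbf w_i^T\mathbf b|\ge\|\mathbf b\|$.
- *W3.* $1/2\le|\mathbf w_i^T\mathbf b^*|\le2$ for all $i$.

Draw independent uniform vectors $\boldsymbol\epsilon_i\in\{\pm1\}^p$ and put $\mathbf t_i=(I-P_{\mathcal V})\boldsymbol\epsilon_i$. The design has the $n$ rows
$$\mathbf x_{(i,\alpha,\beta)}=\alpha\mathbf t_i+\beta\mathbf w_i,\qquad \alpha,\beta\in\{\pm1\}.$$
Let $k=\lceil24\log n\rceil$. The first $\lfloor m/2\rfloor$ columns of $B^\sharp$, called *tag columns*, run cyclically through the first $k$ columns of $I-P_{\mathcal V}$. All other columns equal $\mathbf b^*$. The permutation $\Pi^\sharp$ exchanges $(i,\alpha,+1)$ and $(i,\alpha,-1)$ exactly when $\mathbf w_i^T\mathbf b^*<0$.

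After this permutation, row $(i,\alpha,\beta)$ of $Y$ has natural parameters
$$\alpha\mathbf t_i[1],\dots,\alpha\mathbf t_i[k]\ \text{ cyclically in the tag columns},\qquad \beta\,|\mathbf w_i^T\mathbf b^*|\ \text{ in the others}.\tag{5}$$

**Lemma B.1.** *With probability $1-o(1)$, this construction satisfies A1–A3 with the reference constants.*

*Proof.* By W1 and Hoeffding's inequality, each entry of $P_{\mathcal V}\boldsymbol\epsilon_i$ exceeds $1/2$ in absolute value with probability at most $2\exp(-p^{1/4}/8)$. Since $n$ is polynomial in $p$, we may assume that $\|\mathbf t_i-\boldsymbol\epsilon_i\|_\infty\le1/2$ for all $i$. This gives A1 and, with W3, the bound $|\lambda_{il}|\le2$.

For $\mathbf v\perp\mathcal V$ we have $\mathbf t_i^T\mathbf v=\boldsymbol\epsilon_i^T\mathbf v$. The Paley–Zygmund inequality gives $P(|\boldsymbol\epsilon_i^T\mathbf v|\ge\|\mathbf v\|/2)\ge3/16$. By (4), with probability $1-o(1)$, every such $\mathbf v$ has $|\mathbf t_i^T\mathbf v|\ge\|\mathbf v\|/2$ for at least a sixth of the indices.

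A unit vector $\mathbf b$ has a component of norm at least $1/\sqrt2$ in $\mathcal V$ or in $\mathcal V^\perp$. In both cases, at least $n/24$ indices satisfy $|\mathbf t_i^T\mathbf b|+|\mathbf w_i^T\mathbf b|\ge1/3$. For each such index, one choice of $(\alpha,\beta)$ gives $\mathbf x^T\mathbf b\ge1/3$ and the opposite choice gives $\mathbf x^T\mathbf b\le-1/3$. This is A2.

It remains to check separation. Rows with the same $(i,\alpha)$ differ by at least one in every non-tag column. If $(i,\alpha)\ne(i',\alpha')$, then $\alpha\boldsymbol\epsilon_i$ and $\alpha'\boldsymbol\epsilon_{i'}$ differ in at least $k/4$ of their first $k$ positions, except with probability at most $e^{-k/8}\le n^{-3}$. At those positions the signed tags differ by at least one. Complete cycles fill at least half of the tag columns, so the squared distance is at least $\lfloor m/2\rfloor/8\ge m/24$. A union bound over pairs finishes the proof. ∎

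### B.2 Proof of Theorem 4.1

Let $\mathbf u_1=p^{-1/2}(1,1,\dots,1)$ and $\mathbf u_2=p^{-1/2}(1,-1,\dots,1,-1)$, and let $\mathcal V$ be their span. Choose a set $\mathcal I$ of $16n/p$ indices. Put $\omega_i=\sqrt p/2$ on $\mathcal I$, and let $\omega_i$ take the values $+1$ and $-1$ equally often elsewhere. Define
$$\mathbf w_i=\mathbf u_1+\omega_i\mathbf u_2,\qquad \mathbf b^*=\mathbf u_1-4\mathbf u_2/\sqrt p .$$
Then $\mathbf w_i^T\mathbf b^*$ equals $-1$ on $\mathcal I$ and $1\pm4/\sqrt p$ elsewhere. For large $p$, W1 and W3 are immediate. For W2, half of the indices outside $\mathcal I$ satisfy $|\mathbf w_i^T(b_1\mathbf u_1+b_2\mathbf u_2)|=|b_1|+|b_2|$. Fix tags for which Lemma B.1 holds. The permutation moves $64n/p$ rows.

The first step of the estimator is least squares, which projects each column of $Y$ onto the column space of $X$. This space is the orthogonal sum of the spaces $\{(\alpha\mathbf t_i^T\mathbf b)\}$ and $\{(\beta\mathbf w_i^T\mathbf b)\}$. By (5), the fitted tag columns are unbiased. In the other columns the expected fit is $\beta v_i$, where $\mathbf v$ is the projection of $(|\mathbf w_i^T\mathbf b^*|)_i$ onto the span of $\mathbf 1$ and $(\omega_i)_i$. Hence
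$$\|\mathbf v-\mathbf 1\|^2\le\sum_i(|\mathbf w_i^T\mathbf b^*|-1)^2\le4n/p .$$
Since $\mathbf v$ is constant on $\mathcal I$, it follows that $1/2\le v_i\le3/2$ there.

Fix $i\in\mathcal I$, and let $j=(i,+1,+1)$ and $j'=(i,+1,-1)$. Undoing the exchange of these two rows in $\Pi^\sharp$ changes $\mathcal L(\cdot,\hat B)$ by
$$(\mathbf y_j-\mathbf y_{j'})^T\hat B^T(\mathbf x_j-\mathbf x_{j'})=(\boldsymbol\mu+\mathbf z)^T(v_i\boldsymbol\mu+\mathbf z').$$
Here $\mathbf y_j$ is row $j$ of $Y$, the vector $\boldsymbol\mu$ equals $0$ on the tag columns and $2$ elsewhere, $\mathbf z\sim N(0,2I_m)$, and $\mathbf z'$ is the noise in the fit.

A2 gives $X^TX\succeq cnI$, so $\mathbb E\|\mathbf z'\|^2\le Cmp/n$. Also $\|\boldsymbol\mu\|^2\ge2m$. The change is therefore at least $m-O_P(\sqrt m+m\sqrt{p/n})$. This is positive with probability tending to one, and then $\Pi^\sharp$ is not a maximizer. ∎

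## C Proof of the Lower Bound: Theorems 4.3 and 5.1(b)

We use the following result of Calabro et al. (2008). If 3-SAT restricted to formulas with at most one satisfying assignment has a randomized $O(2^{\epsilon N})$-time algorithm for every $\epsilon>0$, then so does general 3-SAT. It therefore suffices to turn a screening algorithm into a $2^{o(N)}$-time algorithm that finds the satisfying assignment of a uniquely satisfiable formula.

Fix such a formula on $N$ variables, with $N$ large, and let $\sigma$ be its satisfying assignment.

### C.1 Parameters and hash functions

Put $K=\lceil N^{1/3}\rceil$ and $D=\lceil K^{7/4}\rceil$. Choose a prime $R\in[2^K,2^{K+1}]$ and let $\mathbb F=\mathbb F_R$. Let $G$ be the additive group of polynomials in $\mathbb F[\xi]$ of degree less than $D$, and put $Q=|G|=R^D$. Define
$$\eta=\frac1{12K^4},\qquad d_0=\Big\lfloor\frac{\eta R}{2D}\Big\rfloor,\qquad s=\Big\lfloor\frac{(d_0/D)^D}{2R}\Big\rfloor .$$
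Since $d_0/D\ge R/K^{O(1)}$ and $D\log K=o(K^2)$, we have
$$\log Q=\Theta(K^{11/4}),\qquad Q\,2^{-O(K^2)}\le s\le Q.\tag{6}$$
For $r\in\mathbb F$ and $z\in G$, let
$$H_r(z)=\xi^Dz\bmod(\xi-r)^D\in G .$$
Note that $H_0=0$.

The next lemma is a version of the theorem of Kalev and Ta-Shma (2022), whose argument builds on Kopparty (2015). We include a short proof by their method.

**Lemma C.1.** *If $S\subset G\times G$ has at most $2s$ elements and $r$ is uniform in $\mathbb F$, then*
$$\mathbb E\,|\{g+H_r(z):(g,z)\in S\}|\ge(1-\eta)|S|.$$

*Proof.* Identify $(g,z)$ with the polynomial $f=g+\xi^Dz$ of degree less than $2D$. Its image is $f\bmod(\xi-r)^D$. By induction on $|S|$, it suffices to find one $f\in S$ that collides with another member of $S$ for at most $\eta R$ values of $r$.

For $\Psi\in\mathbb F[T_0,\dots,T_{D-1}]$ of total degree at most $d_0$, put $\Psi[f]=\Psi(f,f',\dots,f^{(D-1)})$. This is a polynomial in $\xi$ of degree less than $2d_0D\le\eta R$. Requiring $\Psi[f]=0$ for all $f\in S$ imposes fewer than $2sR$ linear conditions on $\binom{d_0+D}{D}\ge2sR$ coefficients. So a nonzero solution exists. Choose one of least degree.

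This $\Psi$ is not constant. Let $T_j$ be the last variable that occurs in it, and put $\Psi_j=\partial\Psi/\partial T_j$. Since $d_0<R$, the polynomial $\Psi_j$ is nonzero. By minimality, $\Psi_j[f]\ne0$ for some $f\in S$.

Let $r$ be any point that is not a root of $\Psi_j[f]$. This excludes at most $\eta R$ points. Suppose that $f_1\in S\setminus\{f\}$ collides with $f$ at $r$. Then $f_1-f$ vanishes at $r$ to an exact order $k$ with $D\le k<2D<R$. For $i<D$, its $i$th derivative vanishes to exact order $k-i\ge1$. Taylor expansion of $\Psi$ gives
$$0=\Psi[f_1]-\Psi[f]\equiv\Psi_j[f]\,(f_1-f)^{(j)}\pmod{(\xi-r)^{k-j+1}} .$$
The product on the right vanishes to order exactly $k-j$, a contradiction. ∎

### C.2 The subspace

Split the variables into $K$ blocks of at most $K^2$ variables each. Identify the assignments to each block with distinct elements of $G$, and write $\sigma=(\sigma_1,\dots,\sigma_K)$.

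For a three-element set $\tau\subset[K]$, let $\Sigma_\tau$ consist of the assignments $z=(z_j)_{j\in\tau}$ that satisfy every clause contained in those three blocks. Every clause is contained in some triple of blocks.

A *table* is a pair consisting of a triple $\tau$ and a vector in $\mathbb F^{[K]\setminus\tau}$. Its *cells* are indexed by $G\times\Sigma_\tau$. The number $W$ of tables and the total number $M$ of cells satisfy
$$W=\binom K3R^{K-3}=2^{\Theta(K^2)},\qquad WQ\le M\le WQ\,2^{3K^2}.\tag{7}$$

For $u\in\mathbb R^M$ and $r\in\mathbb F^K$, let $u^{\tau,r}$ be the restriction of $u$ to the table $(\tau,(r_j)_{j\notin\tau})$. It does not depend on $(r_j)_{j\in\tau}$. For $y\in G$, define the *fiber*
$$\mu_\tau^{r,y}(z)=u^{\tau,r}\Big(y-\sum_{j\in\tau}H_{r_j}(z_j),\ z\Big),\qquad z\in\Sigma_\tau .$$
This is a signed measure on $\Sigma_\tau$. For fixed $\tau$ and $r$, each cell of the table belongs to exactly one fiber.

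Let $\mathcal C$ be the space of vectors $u$ with the following property: for all $r$, $y$ and $j\in\tau\cap\tau'$, the measures $\mu_\tau^{r,y}$ and $\mu_{\tau'}^{r,y}$ have the same marginal on $z_j$. For $u\in\mathcal C$, the total mass of $\mu_\tau^{r,y}$ then does not depend on $\tau$. Call it $c_u(r,y)$. Define
$$V=\{u\in\mathcal C:\ c_u(0,y)=0\text{ for all }y\ne0\},\qquad \nu(u)=c_u(0,0).$$
Both $V$ and $\nu$ can be computed from the formula in time $Q^{O(1)}$.

The following vectors depend on $\sigma$ and are used only in the analysis. For $f:G\to\mathbb R$, define $e_f$ by
$$e_f^{\tau,r}(g,z)=\mathbf 1\{z=\sigma_\tau\}\ f\Big(g-\sum_{j\notin\tau}H_{r_j}(\sigma_j)\Big).$$
Put $S_r=\sum_{j\le K}H_{r_j}(\sigma_j)$. The fibers of $e_f$ are $f(y-S_r)\,\delta_{\sigma_\tau}$, so $e_f\in\mathcal C$. Each of its tables has $\ell_1$ norm $\|f\|_1$. Since $S_0=0$, we have $c_{e_f}(0,\cdot)=f$.

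In particular, $e:=e_{\delta_0}$ is a zero-one vector in $V$ of weight $W$, with $\nu(e)=1$. Its support reveals $\sigma$.

### C.3 Flatness

Write $\operatorname{dist}(u)=\min_f\|u-e_f\|_1$.

**Lemma C.2.** *Let $u\in\mathcal C$, and let $A$ be a set of cells that meets each table in at most $2s$ cells. Then*
$$\operatorname{dist}(u)\le\tfrac12\|u\|_1+2K^4\|u_{A^c}\|_1 .$$

*Proof.* Define
$$\Delta(r,y)=\sum_\tau\big(\|\mu_\tau^{r,y}\|_1-\|\mu_\tau^{r,y}\|_\infty\big),\qquad \Delta(r)=\sum_y\Delta(r,y).$$

**Step 1: the fibers are close to point masses.** Fix a table, let $T$ be the restriction of $u$ to it, and draw the three coordinates $(r_j)_{j\in\tau}$ uniformly. A set $A'$ of at most $2s$ cells of this table meets at least $(1-\eta)^3|A'|\ge(1-3\eta)|A'|$ fibers in expectation. To see this, absorb the three blocks into $g$ one at a time by the map $(g,z_j)\mapsto g+H_{r_j}(z_j)$. At each stage, apply Lemma C.1 separately for each value of the remaining blocks.

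Apply this bound to the sets $A'_x$ of cells of $A$ in the table at which $|T|>x$, and integrate over $x>0$. This gives
$$\mathbb E\sum_y\|\mu_\tau^{r,y}\|_\infty\ge(1-3\eta)\|T_A\|_1 .$$
Summing over all tables, we obtain for uniform $r\in\mathbb F^K$
$$R^{K-3}\,\mathbb E\Delta(r)\le3\eta\|u\|_1+\|u_{A^c}\|_1.\tag{8}$$

**Step 2: the point masses sit at $\sigma$.** Fix $r$ and $y$, and abbreviate $c=c_u(r,y)$ and $\Delta=\Delta(r,y)$. Let $z^\tau$ maximize $|\mu_\tau^{r,y}|$. Then $\|\mu_\tau^{r,y}-c\,\delta_{z^\tau}\|_1\le2\Delta$.

If the assignments $z^\tau$ agree on all shared blocks, they form a satisfying assignment, so $z^\tau=\sigma_\tau$ for every $\tau$. Otherwise two of them differ on a shared block, and equality of the two marginals gives $2|c|\le4\Delta$. In both cases,
$$\|\mu_\tau^{r,y}-c\,\delta_{\sigma_\tau}\|_1\le6\Delta\quad\text{for every }\tau .$$
Put $f_r(g)=c_u(r,g+S_r)$. Summing over $y$ yields
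$$\|u^{\tau,r}-e_{f_r}^{\tau,r}\|_1\le6\Delta(r)\quad\text{for all }\tau,r.\tag{9}$$

**Step 3: $f_r$ depends little on $r$.** Suppose that $r$ and $r'$ differ only in coordinate $j$. For any $\tau\ni j$ they select the same table, so (9) gives $\|f_r-f_{r'}\|_1\le6\Delta(r)+6\Delta(r')$.

Now take $r$ and $r'$ independent and uniform, and pass from one to the other by changing one coordinate at a time. Every intermediate point is uniform. Hence $\mathbb E\|f_r-f_{r'}\|_1\le12K\,\mathbb E\Delta(r)$. Together with (9), this gives
$$\begin{aligned}\operatorname{dist}(u)\le\mathbb E\|u-e_{f_{r'}}\|_1&=R^{K-3}\sum_\tau\mathbb E\|u^{\tau,r}-e_{f_{r'}}^{\tau,r}\|_1\\&\le\binom K3(12K+6)\,R^{K-3}\,\mathbb E\Delta(r).\end{aligned}$$
Since $\binom K3(12K+6)\le2K^4$, the claim follows from (8) and the choice of $\eta$. ∎

**Lemma C.3.** *If $u\in V$ and $\nu(u)=0$, then at least $s$ coordinates of $u$ have absolute value at least $\|u\|_1/(10K^4WM)$.*

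*Proof.* Let $S$ consist of the $s$ cells at which $|u|$ is largest, and put $\theta=\|u_{S^c}\|_1$. The supports of the vectors $e_{\delta_g}$, $g\in G$, are disjoint, and each has one cell per table. Let $F$ be the set of $g$ whose support meets $S$, so that $|F|\le s$. Let $A$ be the union of $S$ and these supports. It meets each table in at most $2s$ cells.

Choose $f$ attaining $\operatorname{dist}(u)$, and put $u'=u-e_{f\mathbf 1_F}$. The vector $u'$ agrees with $u-e_f$ on $A$ and with $u$ outside $A$. Therefore
$$\|u'_{A^c}\|_1\le\theta,\qquad \|u'\|_1\le\operatorname{dist}(u)+\theta,\qquad \operatorname{dist}(u')=\operatorname{dist}(u).$$
Lemma C.2 applied to $u'$ gives $\operatorname{dist}(u)\le\frac12(\operatorname{dist}(u)+\theta)+2K^4\theta$. Thus $\operatorname{dist}(u)\le5K^4\theta$.

We have $c_u(0,\cdot)=0$ and $c_{e_f}(0,\cdot)=f$. Summing over fibers cannot increase an $\ell_1$ norm, so $\|f\|_1\le\|u-e_f\|_1=\operatorname{dist}(u)$. Consequently
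$$\|u\|_1\le\operatorname{dist}(u)+W\|f\|_1\le10K^4W\theta .$$
Every coordinate in $S$ has absolute value at least $\theta/M$, which proves the lemma. ∎

### C.4 From flatness to a small-ball property

Let $J$ contain each cell independently with probability $1/s$. Define
$$\varphi_J(u)=\nu(u)-2\sum_{k\in J}u[k],\qquad \Gamma=50K^4W^2M .$$
Note that $\varphi_J(e)=1-2|J\cap\operatorname{supp}e|$ is an odd integer.

**Lemma C.4.** *For every $u\in V$, $P\big(|\varphi_J(u)|\ge\|u\|_1/\Gamma\big)\ge1/5$.*

*Proof.* Write $u=\nu(u)e+u_0$, where $\nu(u_0)=0$. If $\|u_0\|_1\le|\nu(u)|/4$, then for every $J$,
$$|\varphi_J(u)|\ge|\nu(u)|-2\|u_0\|_1\ge|\nu(u)|/2\ge\|u\|_1/(4W).$$

Otherwise $\|u\|_1\le5W\|u_0\|_1$. Put $\zeta=\|u\|_1/\Gamma$. By Lemma C.3, $u_0$ has $s$ coordinates of absolute value at least $\zeta$. The vector $u$ differs from $u_0$ in at most $W\le s/2$ cells. So there is a set $T$ of $\lceil s/4\rceil$ cells on which $u$ has constant sign and absolute value at least $\zeta$.

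Condition on $J\setminus T$. If $|\varphi_{J\setminus T}(u)|\ge\zeta$, the desired event holds whenever $J\cap T$ is empty, which has probability at least $1/2$. If $|\varphi_{J\setminus T}(u)|<\zeta$, it holds whenever $J\cap T$ is nonempty, which has probability at least $1-\exp(-1/4)>1/5$. ∎

### C.5 The reduction

**Sampling linear forms.** Let $M'$ be the least power of two with $M'\ge KM$. Draw independent copies $J_1,\dots,J_{M'}$ of $J$. With probability $1-o(1)$, the following four statements hold.

1. For every $u\in V$, at least $M'/6$ indices have $|\varphi_{J_i}(u)|\ge\|u\|_1/\Gamma$. This follows from Lemma C.4 and (4).
2. Every $\varphi_{J_i}(e)$ equals $\pm1$. Indeed, by (6) and (7), some $J_i$ meets $\operatorname{supp}e$ twice with probability at most $M'(W/s)^2\le2^{O(K^2)}/Q=o(1)$.
3. The fraction of indices with $\varphi_{J_i}(e)=-1$ is at most $KW/s$, by Markov's inequality.
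4. Every $|J_i|$ is at most $2M/s$, by the Chernoff bound and $M/s\ge W$.

Let $\boldsymbol\phi_i\in V$ be the vector with $\boldsymbol\phi_i^Tu=\varphi_{J_i}(u)$ for all $u\in V$. The functional $\nu$ is a sum of at most $2^{3K^2}$ coordinates. By statement 4,
$$\|\boldsymbol\phi_i\|\le\Gamma':=2^{2K^2}+4M/s=2^{O(K^2)}.$$

**Building the design.** Let $p$ be the least power of four with $p\ge K^4\Gamma^2\Gamma'^2$, and choose $n$ so that $(n,p)$ is admissible. Then
$$M^2\le p\le Q^2\,2^{O(K^2)},\qquad \log p=\Theta(K^{11/4}).\tag{10}$$
Take $M$ columns of the $p\times p$ Sylvester–Hadamard matrix, multiply them by independent random signs, and divide by $\sqrt p$. The resulting matrix $U$ is rational and has orthonormal columns. Put
$$\mathcal V=UV,\qquad \mathbf w_i=\Gamma\,U\boldsymbol\phi_i,\qquad \mathbf b^*=Ue/\Gamma .$$
Since $M'$ divides $n/4$, we can repeat each $\mathbf w_i$ equally often to obtain $n/4$ vectors. We now check W1–W3.

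- *W1.* The diagonal entries of $P_{\mathcal V}$ are at most $M/p\le p^{-1/2}$. Each entry of $\mathbf w_i$ is a sum of randomly signed terms with variance at most $\Gamma^2\Gamma'^2/p\le K^{-4}$. By Hoeffding's inequality, all entries lie in $[-1,1]$ except with probability at most $2pM'\exp(-K^4/2)=o(1)$.
- *W2.* For $\mathbf b=Uu$ we have $\mathbf w_i^T\mathbf b=\Gamma\varphi_{J_i}(u)$ and $\|u\|_1\ge\|\mathbf b\|$. Statement 1 applies.
- *W3.* By statement 2, $\mathbf w_i^T\mathbf b^*=\varphi_{J_i}(e)=\pm1$.

Apply the construction of Section B.1. With probability $1-o(1)$, it satisfies A1–A3 with the reference constants. By statement 3, (6), (7) and (10),
$$d(\mathbf I,\Pi^\sharp)\le\frac{nKW}s\le\frac n{\sqrt p}\,2^{O(K^2)}\le\frac n{\sqrt p}\exp\{(\log p)^{3/4}\},$$
because $K^2=O((\log p)^{8/11})$. The triple therefore belongs to $\mathcal M(n,m,p,h)$.

**Simulating the data.** The design $X$ is computed from the formula and random bits by exact rational linear algebra. It does not use $\sigma$. Since $|\mathbf w_i^T\mathbf b^*|=1$, the parameters in (5) are the known signed tags and the known signs $\beta$. We can therefore simulate $Y$, within total variation distance $o(1)$, without knowing $\sigma$, $B^\sharp$ or $\Pi^\sharp$.

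**Finding the assignment.** Run the supposed screening algorithm on $(X,Y)$. With probability at least $1/2-o(1)$, it returns at most $n/24$ rows that include all the moved rows. Every other row satisfies
$$\mathbf x_{(i,\alpha,\beta)}^T\mathbf b^*=\beta .$$
By A2, $X\mathbf b$ has at least $n/12$ nonzero entries for every $\mathbf b\ne0$. These equations therefore determine $\mathbf b^*$. We solve them, compute $e=\Gamma U^T\mathbf b^*$, read off $\sigma$, and check it against the formula.

The whole procedure takes time $Q^{O(1)}=2^{O(N^{11/12})}$. On an arbitrary input formula we stop it after this time and accept only a verified assignment, so it never accepts an unsatisfiable formula. A constant number of repetitions gives a bounded-error $2^{o(N)}$-time algorithm for 3-SAT with at most one solution. This contradicts randomized ETH and proves Theorem 4.3.

For Theorem 5.1(b), the reduction also draws $E$ and deletes the unobserved entries before calling the algorithm. The rest of the argument is unchanged. ∎
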